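# STOCHASTIC PROGRAMS WITH RECOURSE IN INFINITE DIMENSIONS: ON THE LOWER SEMICONTINUITY OF THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Walkup and Wets [15] showed that a stochastic program with recourse, as defined in [14], has a lower semicontinuous objective unless that objective takes the value $-\infty$. They deduced this from a lemma which asserts the same of every integral

$$F(x)=\int f(x,\xi)\,d\mu$$

of lower semicontinuous convex functions on $R^n$. Their lemma asks for no integrable minorant. It rests instead on the fact that a convex set in $R^n$ is closed if it meets every line in a closed set, and this fact is lost in infinite dimensions. We ask for which infinite-dimensional sets of first-stage decisions, such as sets of schedules or controls, the conclusion nevertheless survives.

Throughout, $K$ is a nonempty closed bounded convex subset of a real Banach space $E$, and $\mu$ is a probability measure. A subset of $K$ *spans* $K$ if it has the same affine hull as $K$. An integrand $f$, convex and lower semicontinuous in $x$, is *admissible* if $F>-\infty$ on $K$ and the set $\{F<+\infty\}$ spans $K$. This is so whenever $F$ is finite on $K$. In $R^n$ the spanning condition can be arranged by cutting $K$ down, but in infinite dimensions it cannot be omitted (§ 5).

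For compact $K$, let $A(K)$ be the space of continuous affine functions on $K$ with the supremum norm. Every compact metrizable convex set in a locally convex space is affinely homeomorphic to a compact subset of $\ell^2$. Our results for compact $K$ therefore apply also to weakly compact convex sets in separable Banach spaces, and to weak\* compact convex sets in their duals.

The following lemma, proved in § 2, shows that for integrands of the kind produced by linear programs a failure of lower semicontinuity is always due to a single affine function.

LEMMA. *Suppose $K$ is compact, $f$ is admissible, and each $f(\cdot,\xi)$ is less than $+\infty$ on a closed set and continuous there. Then*

$$F=\Phi+\sum_{k=1}^\infty a_k ,$$

*where $\Phi:K\to[0,+\infty]$ is convex and lower semicontinuous, $a_k\in A(K)$, and $\sum|a_k|$ is bounded on $K$.*

Our main result is obtained from the lemma in § 3.

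THEOREM 1. *For compact $K$ the following are equivalent.*

(a) *Every stochastic program with recourse on $K$ with admissible second-stage cost has a lower semicontinuous objective.*

(b) *Every such program has an optimal solution.*

(c) *$A(K)$ contains no subspace isomorphic to $c_0$.*

The lemma of Walkup and Wets allows integrands which are merely lower semicontinuous. For these (c) is not sufficient. The exact condition, established in § 4, is a monotone convergence property of affine functions which need not be continuous. Compactness of $K$ is not required.

THEOREM 2. *The integral of every admissible integrand on $K$ is lower semicontinuous if and only if $K$ has the following property.*

(D) *On each closed convex set $L$ which spans $K$, every uniformly bounded increasing sequence of affine functions converges uniformly on compact subsets of $L$.*

One consequence is that the lemma of Walkup and Wets holds in every Banach space, provided the affine hull of $\{F<+\infty\}$ is closed. In § 5 we give examples. For instance, a program over monotone schedules can have a bounded objective and no optimal solution, while this is impossible if the rate of increase is bounded.

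In infinite dimensions lower semicontinuity is usually secured by assuming a summable or integrable affine minorant, as in [13, § 2], or a uniform version of it is imposed as a qualification condition, as in [6]. Zheng [16] treats series of convex functions at interior points of their domain; see also [13]. The role of $c_0$ is classical for linear integrands: by the theorem of Dimitrov and Diestel [3, Theorem II.3.7], a strongly measurable, scalarly integrable function into a space without $c_0$ is Pettis integrable. Set-valued Pettis integrals are studied in [10]. In our terms these works concern linear or sublinear integrands on a dual ball, which has a center. The sets considered here need not have even an algebraic interior point. We borrow two devices: the Baire argument with convex series [8], and the removal of one term of a series at a time, which Zheng used for subgradients.

**2. Proof of the lemma.** We use the integral of [15], in which $(+\infty)+(-\infty)=+\infty$.

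DEFINITION 1. An *integrand* on $K$ is a function $f:K\times\Xi\to[-\infty,+\infty]$ which is convex and lower semicontinuous in $x$ and measurable in $\xi$. Put

$$P(x)=\int f^+(x,\xi)\,d\mu,\qquad N(x)=\int f^-(x,\xi)\,d\mu .$$

The *integral* $F(x)$ is $+\infty$ if $P(x)=+\infty$, and is $P(x)-N(x)$ otherwise. We write $\operatorname{dom}F=\{F<+\infty\}$.

DEFINITION 2. An integrand is *continuous* if for each $\xi$ the set $\{x\mid f(x,\xi)<+\infty\}$ is closed and the restriction of $f(\cdot,\xi)$ to it is continuous.

If $f$ is admissible and $x_0\in\operatorname{dom}F$, then $f(x_0,\xi)$ is finite for almost all $\xi$. A lower semicontinuous convex function which is finite at one point never takes the value $-\infty$. After discarding a null set we may therefore assume $f>-\infty$. The function $F$ is convex. So is $P$, and $P$ is lower semicontinuous by Fatou's lemma. Thus $\operatorname{dom}F$ is the union of the closed convex sets

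$$C_m=\{x\in K\mid P(x)\le m\}.$$

A *convex series* is a sum $\sum\lambda_jy_j$ with $\lambda_j\ge0$ and $\sum\lambda_j=1$. A closed bounded convex set contains every convex series of its points, and so does the difference of two such sets. Let $V$ be the linear span of $B=K-K$, normed by the gauge of $B$. If $v_i\in2^{-i}B$, then $\sum_{i>n}v_i\in2^{-n}B$. Hence $V$ is a Banach space.

PROPOSITION 1. *If $L_1\subset L_2\subset\cdots$ are nonempty closed convex subsets of $K$ whose union spans $K$, then $K-K\subset r(L_m-L_m)$ for some $m$ and some $r>0$.*

*Proof.* The sets $D_m=L_m-L_m$ are convex and symmetric, and $V=\bigcup mD_m$. By Baire's theorem the closure in $V$ of some $D_m$ is a neighborhood of $0$. Hence $B\subset sD_m+\frac12B$ for some $s>0$. By iteration, each $v\in B$ has the form $s\sum_{i\ge0}2^{-i}d_i$ with $d_i\in D_m$. Thus $v\in2sD_m$. ∎

An affine function on a convex set extends uniquely to the affine hull. If $K-K\subset r(L-L)$, each $x\in K$ can be written as $x_0+r(u-v)$ with $x_0,u,v\in L$. Consequently, for affine functions $a_k$,

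$$\sup_K\sum|a_k|\le(1+2r)\sup_L\sum|a_k|.\tag{1}$$

PROPOSITION 2. *If $f$ is admissible, then $M_0=\sup_KN$ is finite.*

*Proof.* By Proposition 1, choose $m$ and $r$ with $K-K\subset r(C_m-C_m)$. We first show that $F$ is bounded below on $C_m$. If it is not, take $y_j\in C_m$ with $F(y_j)\le-4^j$, and put $y=\sum_{j\ge1}2^{-j}y_j$. For each $j$ we have $y=2^{-j}y_j+(1-2^{-j})z_j$ with $z_j\in C_m$. Hence $F(y)\le-2^j+m$ for all $j$, contrary to $F(y)>-\infty$.

It follows that $\int|f|\,d\mu=2P-F$ is bounded on $C_m$, say by $M$. Given $x\in K$, write $x=x_0+r(u-v)$ with $x_0,u,v\in C_m$. The point

$$w=\frac{x+rv}{1+r}=\frac{x_0+ru}{1+r}$$

belongs to $C_m$. By convexity, $f(x,\xi)\ge(1+r)f(w,\xi)-rf(v,\xi)$ almost everywhere. Therefore $N(x)\le(1+2r)M$. ∎

The next proposition takes the place of a choice of subgradients.

PROPOSITION 3. *Let $g_k$ be continuous real convex functions on a compact convex set $L\subset E$. Suppose $\sum g_k^-\le M$ on $L$ and $\sum g_k^+$ is finite at some point. Then there are continuous affine functions $a_k$ on $E$ such that, on $L$,*

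$$a_k\le g_k,\qquad\sum|a_k|\le2\sum g_k^++M+1.$$

*Proof.* The tails $G_n=\sum_{k>n}g_k$ are convex, greater than $-\infty$, and not identically $+\infty$. We choose $a_n\le g_n$ successively so that

$$a_1+\cdots+a_n+G_n\ge-M-1+2^{-n}\quad\text{on }L.\tag{2}$$

For $n=0$ this holds by hypothesis. Suppose it holds for $n-1$, and put

$$h=a_1+\cdots+a_{n-1}+G_n,\qquad c=-M-1+2^{1-n},\qquad\varepsilon=2^{-n}.$$

Then $c-h\le g_n$ on $L$. Let $H$ be the closure of the nonempty convex set $\{(x,t)\in L\times R\mid t\le c-h(x)\}$. Because $g_n$ is continuous, $t\le g_n(x)$ throughout $H$. Thus $H$ is disjoint from the compact convex set

$$H'=\{(x,t)\in L\times R\mid g_n(x)+\varepsilon\le t\le\max_Lg_n+\varepsilon\}.$$

There are therefore $\ell\in E^*$ and numbers $\beta,\gamma$ with $\ell(x)+\beta t<\gamma$ on $H$ and $\ell(x)+\beta t>\gamma$ on $H'$. Comparing the two inequalities at a point $x$ where $h$ is finite, we find $\beta>0$. The function $a_n=(\gamma-\ell)/\beta-\varepsilon$ satisfies $a_n\le g_n$ and $a_n+h\ge c-\varepsilon$ on $L$. This is (2).

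Now (2) and $a_k^+\le g_k^+$ give

$$\sum_{k\le n}|a_k|=2\sum_{k\le n}a_k^+-\sum_{k\le n}a_k\le2\sum g_k^++M+1+G_n.$$

Wherever $\sum g_k^+$ is finite, $G_n\to0$, and the assertion follows. Elsewhere there is nothing to prove. ∎

*Proof of the lemma.* Let $L$ be the closure of $\operatorname{dom}F$. For almost all $\xi$, the function $f(\cdot,\xi)$ is finite on a fixed countable dense subset of $\operatorname{dom}F$. By Definition 2 it is then finite and continuous on $L$. Hence $\nu(\xi)=\max_L|f(\cdot,\xi)|$ is measurable and finite almost everywhere. Put

$$g_k(x)=\int_{\{k-1\le\nu<k\}}f(x,\xi)\,d\mu,\qquad x\in L.$$

These functions are convex, and they are continuous by bounded convergence. Moreover $\sum g_k^+\le P$, and Proposition 2 gives $\sum g_k^-\le M_0$ and $F=\sum g_k$ on $L$.

Take the functions $a_k$ of Proposition 3. On $C_m$ we have $\sum|a_k|\le2m+M_0+1$. By Proposition 1 and (1), $\sum|a_k|$ is bounded on $K$. Define $\Phi=\sum(g_k-a_k)$ on $L$ and $\Phi=+\infty$ on $K\setminus L$. The terms of this series are nonnegative, continuous and convex, so $\Phi$ is lower semicontinuous and convex. Finally $F=\Phi+\sum a_k$ on $K$. ∎

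**3. Proof of Theorem 1.** A *stochastic program with recourse on* $K$ is the problem of minimizing over $K$ the objective $z(x)=\bar cx+Q(x)$, where $Q(x)$ is the integral of the second-stage cost

$$Q(x,\xi)=\inf\{q(\xi)y\mid W(\xi)y=p(\xi)-T(\xi)x,\ y\ge0\}.$$

The second stage has finitely many variables and equations, and all data are measurable in $\xi$. The term $\bar cx$ and the components of $p(\xi)-T(\xi)x$ are continuous affine functions of $x$. No moment conditions are imposed.

The value of a linear program is a Borel function of its data (cf. [14, Lemma 2.3]). As a function of the right-hand side it is $+\infty$ outside a closed cone, and on that cone it is either identically $-\infty$ or the maximum of finitely many linear functions. Thus $Q(x,\xi)$ is a continuous integrand, and Theorem 1 is contained in the following more precise statement.

THEOREM 1′. *Let $K$ be compact. If $A(K)$ contains no copy of $c_0$, the integral of every admissible continuous integrand is lower semicontinuous and attains its minimum. If $A(K)$ contains a copy of $c_0$, there is a program with one equation, fixed $W$ and $q$, and countably many scenarios, whose objective is bounded and affine on $K$ and does not attain its infimum.*

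*Proof.* We use the theorem of Bessaga and Pełczyński [2]: in a Banach space with no copy of $c_0$, a series $\sum a_k$ converges in norm whenever the sums $\sum_{k\le n}\pm a_k$ are bounded over all $n$ and all choices of signs.

If $A(K)$ has no copy of $c_0$, the series $\sum a_k$ in the lemma therefore converges uniformly. Its sum is continuous, so $F$ is lower semicontinuous. Since $K$ is compact, $F$ attains its minimum.

If $A(K)$ has a copy of $c_0$, the images $a_k$ of the unit vectors satisfy

$$\inf_k\|a_k\|>0,\qquad\sup_K\sum|a_k|<\infty.$$

These properties survive sufficiently small summable perturbations. Since the continuous affine functions on $E$ are dense in $A(K)$ [1, Corollary I.1.5], we may take the $a_k$ among them.

The set $\Lambda=\{(a_k(x))_k\mid x\in K\}$ is a bounded convex subset of $\ell^1$. Its $k$th coordinates do not tend to zero uniformly, so its closure is not norm compact. By Schur's theorem the closure is not weakly compact either. James's theorem [7] states that a closed bounded convex set on which every continuous linear functional attains its infimum is weakly compact. Hence there is $(\theta_k)\in\ell^\infty$ such that $\sum\theta_ka_k$ does not attain its infimum on $K$.

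Let $\bar c=0$, give scenario $k$ probability $2^{-k}$, and let its second-stage program be

$$\min\{y_1-y_2\mid y_1-y_2=2^k\theta_ka_k(x),\ y_1,y_2\ge0\}.$$

Then $\int|Q(x,\xi)|\,d\mu$ is bounded on $K$, and $z=\sum\theta_ka_k$. This objective has no minimum on the compact set $K$, so it is also not lower semicontinuous. ∎

**4. Proof of Theorem 2.** The separation argument of Proposition 3 depends on continuity. For general integrands we first extract from a failure of lower semicontinuity a series of convex functions. We then shrink the domain, without changing its affine hull, until all terms of the series are nonpositive.

PROPOSITION 4. *Suppose $f$ is admissible and $F$ is not lower semicontinuous. Then there are a closed convex set $C$ spanning $K$, a convergent sequence $x_k$ in $C$, lower semicontinuous convex functions $g_k:C\to R$, and a constant $M$ such that*

$$\sum|g_k|\le M\ \text{ on }C,\qquad g_k(x_k)\le-1.\tag{3}$$

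*Proof.* Take $x_k\to x$ with $F(x_k)\le\alpha<F(x)$. By Proposition 2, $N(x)$ is finite. For large $n$ the function $\psi=\min\{f(x,\cdot),n\}$ is therefore integrable, with $\int\psi\,d\mu=\alpha+4\delta$ for some $\delta>0$.

The integrable functions $\varphi_k=(\psi-f(x_k,\cdot))^+$ tend to zero pointwise by lower semicontinuity, while $\int\varphi_k\,d\mu\ge4\delta$. Hence the sets $A_k=\{\varphi_k>\delta\}$ satisfy $\mu(A_k)\to0$ and $\int_{A_k}\varphi_k\,d\mu\ge3\delta$. Passing to a subsequence, we may assume

$$\int_{A_k}|\psi|\,d\mu\le\delta,\qquad\int_{\bigcup_{i>k}A_i}\varphi_k\,d\mu\le\delta.$$

The sets $\Xi_k=A_k\setminus\bigcup_{i>k}A_i$ are disjoint. On $\Xi_k$ we have $f(x_k,\cdot)=\psi-\varphi_k$, so $\int_{\Xi_k}f(x_k,\xi)\,d\mu\le-\delta$. Define

$$g_k(y)=\frac1\delta\int_{\Xi_k}\max\{f(y,\xi),\,-f^-(x_k,\xi)\}\,d\mu.$$

This function is convex, and it is lower semicontinuous by Fatou's lemma. Also $g_k(x_k)\le-1$ and $\sum|g_k|\le(P+N)/\delta$.

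Since $P(x_k)\le\alpha+M_0$, we can choose $m$ so large that $C=C_m$ contains every $x_k$ and, by Proposition 1, spans $K$. Then (3) holds with $M=(m+M_0)/\delta$. ∎

PROPOSITION 5. *In the situation of Proposition 4 one can pass to a subsequence of the indices so that*

$$L=\{y\in C\mid g_k(y)\le0\text{ for all }k\}$$

*spans $K$ and contains a relatively compact sequence $z_k$ with $g_k(z_k)\le-\frac34$.*

*Proof.* Put $\rho_{jk}=g_k^+(x_j)$, so that $\rho_{jj}=0$. Rosenthal's lemma [11] states that for a nonnegative matrix with bounded row sums and any $\varepsilon>0$, there is an infinite index set $I$ with $\sum_{k\in I,\,k\ne j}\rho_{jk}<\varepsilon$ for all $j\in I$. We may thus assume

$$\sum_k\rho_{jk}\le\tfrac14\quad\text{for all }j.$$

Given $y\in C$, consider the equations

$$t_k=g_k^+(y)+\sum_jt_j\rho_{jk},\qquad k=1,2,\dots.$$

The Neumann series in $\ell^1$ gives a nonnegative solution with

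$$\tau=\sum t_k\le\tfrac43\sum g_k^+(y).$$

Define

$$y'=\frac{y+\sum t_jx_j}{1+\tau}\in C.$$

Bounded lower semicontinuous convex functions satisfy Jensen's inequality for convex series, as one sees by passing to the limit in normalized partial sums. Using $g_k(x_k)\le-1$, we obtain

$$(1+\tau)g_k(y')\le g_k(y)+\sum_jt_j\rho_{jk}-t_k=-g_k^-(y).\tag{4}$$

In particular $y'\in L$.

Let $S$ be the set of all convex series of the points $x_j$. It is relatively compact, because the sequence $x_j$ converges. By the definition of $y'$, every $y\in C$ has the form

$$y=(1+\tau)y'-\tau y_1,\qquad y'\in L,\quad y_1\in S.\tag{5}$$

If $y\in S$, then Jensen's inequality gives $\sum g_k^+(y)\le\frac14$, so that $\tau\le\frac13$; moreover $y'\in S$. Starting from $y\in S$, apply (5) to $y$, then to $y_1$, and so on. This yields

$$y=\sum_{n\ge0}c_ny_n',\qquad y_n'\in L,\quad|c_n|\le\tfrac43\,3^{-n},\quad\sum c_n=1.$$

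The set $L$ is closed, bounded and convex. Collecting the positive and the negative coefficients, we therefore obtain $y=(1+\lambda)u-\lambda v$ with $u,v\in L$ and $\lambda\ge0$. Thus $S$ lies in the affine hull of $L$. By (5) the same is true of $C$, and so $L$ spans $K$.

Finally, let $z_k=x_k'$. These points lie in $S\cap L$, and (4) with $\tau\le\frac13$ gives $g_k(z_k)\le-\frac34$. ∎

*Proof of Theorem 2.* Suppose that the integral of some admissible integrand is not lower semicontinuous. Take $g_k$, $L$ and $z_k$ from Propositions 4 and 5.

Let $\Pi$ be the convex hull of a finite subset of $L$. A finite convex function on a polytope is upper semicontinuous [5], so each $g_k$ is continuous on $\Pi$. Proposition 3 gives affine functions $a_k^\Pi\le g_k\le0$ on $\Pi$ with $\sum|a_k^\Pi|\le M+1$. Set $a_k^\Pi=0$ on $L\setminus\Pi$, and direct the polytopes by inclusion. The net $(-a_k^\Pi)_k$ has a cluster point $(b_k)_k$ in the compact space $[0,M+1]^{\mathbb N\times L}$.

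Each finite subset of $L$ lies in all sufficiently large $\Pi$. Hence the $b_k$ are affine on $L$, and

$$b_k\ge-g_k\ge0,\qquad\sum b_k\le M+1.$$

The partial sums of $\sum b_k$ form a uniformly bounded increasing sequence. Since $b_k(z_k)\ge\frac34$, they do not converge uniformly on the compact closure of $\{z_k\}$. Thus (D) fails.

Conversely, suppose (D) fails on a closed convex set $L$ spanning $K$. Taking differences along a subsequence and rescaling, we obtain affine functions $b_k\ge0$ with $\sum b_k$ bounded on $L$, and points $x_k$ in a compact subset of $L$ with $b_k(x_k)\ge1$. After a further passage to a subsequence, $x_k\to x\in L$ and $\sum b_k(x)\le\frac12$. For $y\in L$ define

$$u_k(y)=\max\{t\in[0,1]\mid y\in tx_k+(1-t)L\}.$$

The set of pairs $(y,t)$ occurring here is convex. It is also closed, since $L$ is closed and bounded. Thus the maximum is attained, and $u_k$ is concave and upper semicontinuous. We have $u_k(x_k)=1$. Also $0\le u_k\le b_k$, because $b_k$ is affine and nonnegative on $L$ and $b_k(x_k)\ge1$.

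Give scenario $k$ probability $2^{-k}$, and let $f(\cdot,k)$ equal $-2^ku_k$ on $L$ and $+\infty$ on $K\setminus L$. Then $F=-\sum u_k$ is bounded on $L$, so $f$ is admissible. But $F(x_k)\le-1$ for all $k$, while $F(x)\ge-\frac12$. ∎

COROLLARY 1. *Let $f$ be an integrand on the whole Banach space $E$. If $F>-\infty$ everywhere and the affine hull of $\operatorname{dom}F$ is closed, then $F$ is lower semicontinuous.*

*Proof.* We may assume there is a point $x_0\in\operatorname{dom}F$. Let $X$ be the affine hull of $\operatorname{dom}F$, and let $K$ be a closed ball in $X$ about $x_0$. By convexity $K\cap\operatorname{dom}F$ spans $K$, so $f$ is admissible on $K$.

Suppose a closed convex set $L$ spans $K$. By Proposition 1 and (1), affine functions which are uniformly bounded on $L$ are uniformly bounded on the ball $K$. They therefore have a common Lipschitz constant, and their pointwise convergence is uniform on compact sets. Thus (D) holds.

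It follows that $F$ is lower semicontinuous on every ball of $X$ about $x_0$. Outside the closed set $X$ it equals $+\infty$. ∎

For $E=R^n$ this is the lemma of Walkup and Wets for probability measures. It also covers domains with no interior, such as the positive cone of $L^p$, $1\le p<\infty$. The next corollary concerns the space $V$ of § 2.

COROLLARY 2. *If $V^*$ contains no copy of $c_0$, the integral of every admissible integrand on $K$ is lower semicontinuous. The converse holds if $K$ is compact in $E$ and is the positive part of the unit ball of a Banach lattice.*

*Proof.* Let $s_n$ be a uniformly bounded increasing sequence of affine functions on a closed convex set $L$ spanning $K$. By Proposition 1 and (1), $\sum|s_{n+1}-s_n|$ is bounded on $K$. Hence the linear parts of the differences $s_{n+1}-s_n$ have bounded signed sums in $V^*$. By the theorem of Bessaga and Pełczyński their series converges in $V^*$. Since $s_n$ also converges at each point of $L$, it converges uniformly on $K$, and (D) holds.

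In the second statement, $V$ is the given lattice with an equivalent norm. A Banach lattice containing a copy of $c_0$ has a norm-bounded increasing sequence which does not converge in norm [9, Theorem 1.c.4]. Such a sequence in $V^*$ violates (D) with $L=K$. ∎

We have not determined whether the converse in Corollary 2 holds for every compact $K$.

**5. $Q(x)$ need not be lower semicontinuous.** The first example shows the failure in a familiar set of decisions. The other two show why the hypotheses of the theorems take the form they do.

*Example 1. Monotone schedules.* Let $K$ be the set of nondecreasing functions from $[0,1]$ into $[0,1]$. By Helly's theorem it is compact in $L^2$. Let $m_k(x)$ be the mean of $x$ over $(2^{-k},2^{1-k})$. In scenario $k$, of probability $2^{-k}$, let the second-stage program be

$$\min\{-y\mid y=2^k(m_k(x)-m_{k+1}(x)),\ y\ge0\}.$$

It is feasible for every $x\in K$. The series for $Q$ telescopes, and $Q(x)=x(0+)-m_1(x)$. With $\bar cx=m_1(x)-\int_0^1x\,dt$, the objective is

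$$z(x)=x(0+)-\int_0^1x(t)\,dt.$$

The indicator functions of $(\varepsilon,1]$ show that its infimum is $-1$. This value is not attained, since it would require both $x(0+)=0$ and $x=1$ almost everywhere.

Now let $K$ consist instead of the absolutely continuous schedules with $x(0)=0$ and $0\le x'\le1$. Then $V$ is isomorphic to $L^\infty$, whose dual is an $L^1$-space and contains no copy of $c_0$. By Corollary 2, every program on $K$ with admissible second-stage cost has a lower semicontinuous objective and an optimal solution. The same holds, in the weak topology, for the box $\{0\le x\le1\}$ in $L^2[0,1]$ and for the positive part of the unit ball of $L^p[0,1]$, $1<p<\infty$.

These positive conclusions do not come from a hidden integrable lower bound. If $K$ is compact and infinite-dimensional, the Dvoretzky–Rogers theorem [4] gives an unconditionally convergent series $\sum a_k$ in $A(K)$ with $\sum\|a_k\|=\infty$. Choose the signs so that $\min_Ka_k=-\|a_k\|$. With probabilities $2^{-k}$, the integrand $2^ka_k$ is admissible, but its minimum over $K$ has integral $-\infty$.

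*Example 2. Condition* (c) *does not imply* (D). Let

$$K=\prod_{n\ge1}\Delta_n,\qquad\Delta_n=\Big\{x_n\in R^n\ \Big|\ x_n\ge0,\ \sum_ix_{n,i}\le1\Big\},$$

with the product topology. The affine functions of finitely many coordinates are dense in $A(K)$. The oscillation of $\sum c_n\cdot x_n$ on $K$ lies between $\sum\|c_n\|_\infty$ and $2\sum\|c_n\|_\infty$. Hence $A(K)$ is isomorphic to the direct sum of $R$ and $(\bigoplus_n\ell^\infty_n)_{\ell^1}$, a space familiar from Stegall's example [12]. This is a separable dual space, so it contains no copy of $c_0$ [2]. By Theorem 1, every program on $K$ with admissible second-stage cost has a lower semicontinuous objective.

Allow now a second stage with one variable and countably many constraints:

$$f(x,k)=2^k\inf\{-y\mid0\le y\le x_{n,k}\text{ for all }n\ge k\},\qquad\mu\{k\}=2^{-k}.$$

This is a real-valued lower semicontinuous convex integrand, and

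$$F(x)=-\sum_k\inf_{n\ge k}x_{n,k}.$$

The first $n$ infima have sum at most $\sum_kx_{n,k}\le1$, so $-1\le F\le0$ and $f$ is admissible. Let $x^k$ have $n$th component $0$ for $n<k$, and the $k$th unit vector for $n\ge k$. Then $x^k\to0$ and $F(x^k)=-1$, while $F(0)=0$.

*Example 3. The spanning condition cannot be omitted.* Let $K$ be any infinite-dimensional compact convex set. Choose affinely independent points $y_k\in K$, and put $x_0=\sum_{k\ge1}2^{-k}y_k$. For every $v$ in the linear span of the differences $y_i-y_j$, we have $x_0+\varepsilon v\in K$ for small $\varepsilon>0$. Take a biorthogonal sequence $(v_k,\ell_k)$, with $v_k$ in this span and $\ell_k\in E^*$, scaled so that $x_0+v_k\in K$ and $v_k\to0$. The set

$$L=\Big\{x_0+\sum t_kv_k\ \Big|\ t_k\ge0,\ \sum t_k\le1\Big\}$$

is a compact convex subset of $K$. Since $K$ is compact and metrizable, $L$ is cut out of $K$ by countably many continuous affine inequalities $h_k\ge0$. In scenario $k$, of probability $2^{-k}$, take

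$$\min\{y_1-y_2\mid y_1-y_2=-2^k\ell_k(x-x_0),\ y_3=h_k(x),\ y\ge0\}.$$

Then $Q=-\sum t_k$ on $L$, and $Q=+\infty$ elsewhere. Thus $Q\ge-1$ everywhere, yet $Q(x_0+v_k)=-1$ and $Q(x_0)=0$. With no hypothesis beyond $Q>-\infty$, therefore, the theorem of Walkup and Wets holds on a compact convex set only when that set is finite-dimensional.
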